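# The Growth Rate of Power Iterations with Gaussian or Uniform Errors, and the Accuracy of Non-semisimple Principal Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that at each step of the power method a real $m\times m$ matrix $T$ is replaced by $T+\varepsilon E_k$. The $E_k$ are independent copies of a linear combination of fixed matrices with independent centered Gaussian or uniform coefficients. We compare the almost sure growth rate $\lambda(\varepsilon)$ with the mean-square rate $\mu(\varepsilon)$, which is given by a single eigenvalue problem. Whenever $\mu(\varepsilon)$ is finite,
$$0\le \mu(\varepsilon)-\lambda(\varepsilon)\le C\log(2m)\,\big(\mu(2\varepsilon)-\mu(\varepsilon)\big)$$
with an absolute constant $C$. The logarithm is optimal, and it disappears for isotropic errors. The same inequality holds for linear Itô equations.

We also study a positive dominant eigenvalue whose largest Jordan block has size $\nu$. With small bounded unbiased errors, such as those of stochastic rounding, the iteration reaches accuracy $O(\varepsilon^{2/(2\nu-1)})$ from any vector with a nonzero principal component. This order is attained for isotropic errors when $\nu\ge2$.

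## 1. Introduction

The behaviour of the power method in exact arithmetic is well understood. Li and Wang [14] studied it for *Perron-like* matrices, that is, real matrices $A$ with a real eigenvalue $s$ strictly to the right of the others. They iterate $T=e^A$, or a Taylor polynomial of it, on a nonsingular initial matrix, and they prove convergence whether or not $s$ is semisimple. In the non-semisimple case the error after $n$ steps is only $O(n^{-1})$. Many steps are then needed, and one has to ask what the iteration computes when each step is inexact.

The classical answer is a worst-case one. A fixed perturbation of size $\varepsilon$ can move an eigenvalue with a Jordan block of size $\nu$ by about $\varepsilon^{1/\nu}$ [16]. For general nonnormal matrices, computed powers are bounded in terms of pseudospectra [9, 24].

If the errors are drawn afresh at each step, the iteration computes the top Lyapunov exponent of a random matrix product. For finitely supported laws this number cannot in general be approximated by any algorithm [25]. Exact formulas need special symmetry [18], and small-noise expansions [4, 19, 20] concern one fixed matrix. The mean-square growth rate, in contrast, is an eigenvalue and bounds the Lyapunov exponent from above [1]. It may, however, be produced by rare events that a computation never meets.

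In this work we bound the difference between the two rates, with no assumption on the spectrum, the conditioning or the irreducibility of the matrices. Lower bounds for Lyapunov exponents by one-step optimization are available; see e.g. [22]. We know of no earlier comparison of the kind proved here.

We now describe the results and the plan of the paper. Let
$$M_k=T+\varepsilon\sum_{i=1}^q\xi_{k,i}B_i,\qquad \Phi_n=M_n\cdots M_1, \tag{1.1}$$
where $T,B_1,\dots,B_q$ are real $m\times m$ matrices and the $B_i$ are not all zero. The $\xi_{k,i}$ are independent copies of a Gaussian or uniform variable with mean $0$ and variance $1$. Put
$$\lambda(\varepsilon)=\lim_{n\to\infty}\frac1n\log\|\Phi_n\|,\qquad \mu(\varepsilon)=\frac12\log\rho\Big(T\otimes T+\varepsilon^2\sum_iB_i\otimes B_i\Big), \tag{1.2}$$
where $\rho$ denotes the spectral radius, and let $D=\operatorname{rank}\sum_iB_i\otimes B_i\le m^2$.

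Section 2 contains preliminaries. In Section 3 we prove a dimension-free estimate for the logarithm of a Gaussian functional. From it we obtain, in Section 4, the main result: if $\mu(\varepsilon)>-\infty$, then
$$\mu(\varepsilon)-C\log(2D)\big(\mu(2\varepsilon)-\mu(\varepsilon)\big)\le\lambda(\varepsilon)\le\mu(\varepsilon). \tag{1.3}$$
Thus the mean-square rate predicts the observed one whenever doubling the noise changes it little. We also prove (1.3) for linear Itô equations and show that the logarithm cannot be improved.

Section 5 treats *isotropic* errors, whose entries are independent and identically distributed. Then $D=1$, so the constant in (1.3) is independent of the dimension. Moreover $r=e^{\mu(\varepsilon)}$ is the solution $r>\rho(T)$ of
$$\frac1{2\pi}\int_0^{2\pi}\big\|(re^{\mathbf i\varphi}I-T)^{-1}\big\|_F^2\,d\varphi=\varepsilon^{-2}. \tag{1.4}$$
This is the equation of the pseudospectral radius, with the Frobenius norm and with a quadratic mean in place of a maximum.

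In Section 6 we return to the setting of [14], where $T$ has a dominant eigenvalue $\rho>0$ whose largest Jordan block has size $\nu$. There the errors need only be small, bounded and conditionally unbiased, and the initial vector must have a nonzero principal component. With probability at least $1-p$,
$$\Big|\frac1n\log\frac{|x_n|}{|x_0|}-\log\rho\Big|=O\Big(\varepsilon^{2/(2\nu-1)}+\frac1n\log\frac1{\varepsilon p}\Big). \tag{1.5}$$
For $\nu\ge2$ and errors with isotropic covariance, we show that the limiting bias is asymptotic to a positive multiple of $\varepsilon^{2/(2\nu-1)}$. When there is a single longest Jordan chain, (1.3) gives the asymptotics of this multiple for large $\nu$.

## 2. Preliminaries

### 2.1. Basic notions and notations

• **Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The $L^p$ norm of a random vector is $\|\cdot\|_p$, and $\log^-t=\max(0,-\log t)$. In Sections 2–5 the letters $C,c$ denote positive *absolute* constants, which may change from line to line.

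• **Hermite expansions.** Let $X,Y$ be independent finite or infinite sequences of independent standard normal variables. A square integrable vector-valued function of $X$ has an expansion $F=\sum_\alpha c_\alpha h_\alpha$ in orthonormal Hermite polynomials. Set
$$H_\kappa(F)=\sum_\alpha\kappa^{|\alpha|}|c_\alpha|^2,\qquad\kappa\ge0 .$$
We use the following standard facts; see [10] for (H1)–(H4) and [15] for (H5).

- **(H1)** $H_\kappa(F)=\mathbb E\langle F(X),F(\kappa X+\sqrt{1-\kappa^2}\,Y)\rangle$ for $0\le\kappa\le1$.
- **(H2)** If $F$ is a polynomial and $u,v\in\mathbb C$ satisfy $u^2+v^2=1$, then $\mathbb E|F(uX+vY)|^2=H_{|u|^2+|v|^2}(F)$. This follows from the addition formula
$$h_\alpha(ux+vy)=\sum_{\beta\le\alpha}\tbinom\alpha\beta^{1/2}u^{|\beta|}v^{|\alpha-\beta|}h_\beta(x)h_{\alpha-\beta}(y).$$
- **(H3)** $\partial^\beta h_\alpha=\sqrt{\alpha!/(\alpha-\beta)!}\;h_{\alpha-\beta}$ if $\beta\le\alpha$, and $\partial^\beta h_\alpha=0$ otherwise.
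- **(H4)** (Hypercontractivity.) $\|F\|_3^2\le H_2(F)$. With Hölder's inequality this gives $\mathbb E|U|^{1/4}\ge c\|U\|_2^{1/4}$ for polynomials $U$ of degree at most $2$.
- **(H5)** In finite dimensions, $\mathbb P(X\in B)\,\mathbb P(\operatorname{dist}(X,B)\ge t)\le e^{-t^2/4}$ for closed sets $B$ and $t\geq0$.

We also recall that $\mathbb E\log^-|P(X)|<\infty$ for every nonzero polynomial $P$; see [2].

### 2.2. The error model

**Definition 2.1.** A real random variable is *admissible* if it has the law of $\psi(X)$, where $X$ is standard normal, $\mathbb E\psi(X)=0$, $\mathbb E\psi(X)^2=1$ and $H_2(\psi)\le3$.

A standard normal variable is admissible, since $H_\kappa(\psi)=\kappa$. So is a uniform variable on $[-\sqrt3,\sqrt3]$. Indeed, take $\psi(x)=\sqrt{12}\,(\mathbb P(X\le x)-\frac12)$. By (H1) and Pearson's formula for the rank correlation of a normal pair,
$$H_\kappa(\psi)=\frac6\pi\arcsin\frac\kappa2 .$$
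This power series sums to $3$ at $\kappa=2$.

From now on the $\xi_{k,i}$ in (1.1) are independent copies of any admissible variable.

**Example 2.1.** If the $B_i$ are the $m^2$ matrix units, the errors are isotropic. Then $\sum_iB_i^{\mathsf T}SB_i=(\operatorname{tr}S)I$, so $D=1$.

**Example 2.2.** Independent relative errors in the entries of $T$ correspond to $B_{ab}=T_{ab}e_ae_b^{\mathsf T}$. Then $\sum_iB_i^{\mathsf T}SB_i$ is diagonal, so $D\le m$.

**Example 2.3.** Every nonconstant matrix with jointly Gaussian entries has the form (1.1).

### 2.3. The two growth rates

By the Furstenberg–Kesten theorem [7], the limit $\lambda(\varepsilon)$ exists almost surely and equals $\lim\frac1n\mathbb E\log\|\Phi_n\|$. In the normalized iteration of [14], started at any nonsingular matrix, the geometric mean of the normalizing factors therefore tends to $e^{\lambda(\varepsilon)}$.

Fix $\varepsilon>0$ and define a linear map on matrices by
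$$\mathcal L_\tau(S)=T^{\mathsf T}ST+\tau\varepsilon^2\sum_iB_i^{\mathsf T}SB_i .$$
For $\tau\ge0$ it preserves the positive semidefinite cone, and $\mathcal L_1^n(S)=\mathbb E\,\Phi_n^{\mathsf T}S\Phi_n$. Hence the spectral radius of $\mathcal L_1$, on all matrices or on the symmetric ones, is
$$e^{2\mu(\varepsilon)}=\lim_{n\to\infty}\big(\mathbb E\|\Phi_n\|_F^2\big)^{1/n}. \tag{2.1}$$
Jensen's inequality gives $\lambda(\varepsilon)\le\mu(\varepsilon)$. We assume throughout that $\mu(\varepsilon)>-\infty$, and we write
$$\Delta=\mu(2\varepsilon)-\mu(\varepsilon).$$

The expectation in (2.1) is a polynomial in $\varepsilon^2$ of degree at most $n$ with nonnegative coefficients. Consequently $\mu$ is a convex function of $\log\varepsilon$, and $0\le\Delta\le\log2$.

By the Krein–Rutman theorem there is a nonzero positive semidefinite matrix $Q$ with
$$\mathcal L_1(Q)=e^{2\mu(\varepsilon)}Q. \tag{2.2}$$
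We put $|x|_Q=(x^{\mathsf T}Qx)^{1/2}$.

## 3. A Fundamental Estimate for Gaussian Functionals

In this section we show that a function with geometrically decaying Hermite coefficients cannot typically be much smaller than its $L^2$ norm. The estimate depends on neither the degree nor the number of variables.

### 3.1. A lemma on rotations

**Lemma 3.1.** *There is an absolute constant $C_1\ge1$ such that every nonzero real polynomial map $P$ with $H_{3/2}(P)\le1$ satisfies*
$$\mathbb E\log^-|P(X)|\le C_1\Big(1+\mathbb E\min\big\{\log^-|P(X)|,\ \log^-|P(Y)|\big\}\Big) \tag{3.1}$$
*and*
$$\mathbb E\left(\frac{\|\nabla P(X)\|_F}{|P(X)|}\right)^{1/2}\le C_1\big(1+\mathbb E\log^-|P(X)|\big). \tag{3.2}$$

**Proof.** Let $Z$ be a standard Gaussian vector in the target space of $P$, independent of $X,Y$. For $\varphi\in\mathbb C$ put
$$X_\varphi=X\cos\varphi+Y\sin\varphi,\qquad f(\varphi)=\sum_iZ_iP_i(X_\varphi).$$
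For real $\varphi$ the pair $(X_\varphi,\frac{d}{d\varphi}X_\varphi)$ has the law of $(X,Y)$. Also $f(\varphi)/|P(X_\varphi)|$ is standard normal, so
$$\mathbb E\,\big|\log^-|f(\varphi)|-\log^-|P(X_\varphi)|\,\big|\le C,\qquad\varphi\in\mathbb R. \tag{3.3}$$

Since $|\cos\varphi|^2+|\sin\varphi|^2=\cosh(2\operatorname{Im}\varphi)$, (H2) gives $\mathbb E|f(\varphi)|^2\le1$ for $|\operatorname{Im}\varphi|\le0.45$. Let
$$M=\max\Big\{1,\ \sup_{|\operatorname{Im}\varphi|\le0.4}|f(\varphi)|\Big\}.$$
Periodicity and the sub-mean value inequality for $|f|^2$ yield $\mathbb EM^2\le C$, whence $\mathbb E\log M\le C$. The function $u=\log(M/|f|)$ is nonnegative and superharmonic on the strip $|\operatorname{Im}\varphi|\le0.4$, and there
$$\log^-|f|\le u\le\log M+\log^-|f|. \tag{3.4}$$

We first prove (3.1). The mean $\bar u(y)=\frac1{2\pi}\int_0^{2\pi}u(t+\mathbf iy)\,dt$ is concave and nonnegative on $[-0.4,0.4]$. Thus $\bar u(0)\le2\bar u(0.2)$.

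In the strip $|\operatorname{Im}\varphi|<0.2$ the function $u$ dominates its Poisson integral, whose kernel is positive and continuous. Hence $u(\varphi_0)\ge c\,\bar u(0.2)$ for every real $\varphi_0$. It follows that
$$\bar u(0)\le C\min\{u(0),u(\pi/2)\}.$$
Taking expectations and using (3.3) and (3.4), we obtain (3.1).

For (3.2) we use Jensen's formula and Landau's lemma [23, §3.9, Lemma α] in the following form. Suppose that $f$ is holomorphic and $|f|<e^{L}|f(0)|$ on $|\varphi|\le0.4$, where $L>1$. Then $f$ has at most $CL$ zeros $a_j$ in $|\varphi|\le0.2$, and
$$\Big|\frac{f'(\varphi)}{f(\varphi)}-\sum_j\frac1{\varphi-a_j}\Big|\le CL,\qquad|\varphi|\le0.1 .$$
We take $L=2+u(0)$. Each function $|\varphi-a_j|^{-1/2}$ has integral at most $C$ over $[-0.1,0.1]$. Since the square root is subadditive,
$$\int_{-0.1}^{0.1}|f'/f|^{1/2}\,d\varphi\le C(2+u(0)).$$
The law of the integrand does not depend on $\varphi$. Therefore
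$$\mathbb E|f'(0)/f(0)|^{1/2}\le C\big(1+\mathbb E\log^-|P(X)|\big). \tag{3.5}$$

Now condition on $X$, and denote the conditional expectation by $\mathbb E'$. The variable $f'(0)=\langle\nabla P(X)Y,Z\rangle$ is quadratic in $(Y,Z)$, with $L^2$ norm $\|\nabla P(X)\|_F$. By the Cauchy–Schwarz inequality and (H4),
$$\mathbb E'\Big|\frac{f'(0)}{f(0)}\Big|^{1/2}\ge\frac{(\mathbb E'|f'(0)|^{1/4})^2}{\mathbb E'|f(0)|^{1/2}}\ge c\left(\frac{\|\nabla P(X)\|_F}{|P(X)|}\right)^{1/2}.$$
Together with (3.5) this proves (3.2). $\blacksquare$

### 3.2. The logarithmic estimate

**Theorem 3.2.** *Let $F$ be a real vector-valued function of finitely or countably many independent standard normal variables. If $\|F\|_2=1$ and $H_2(F)\le e^d$, where $d\ge2$, then*
$$\mathbb E\log^-|F|\le Cd\log d .$$

**Proof.** Normalized finite partial sums of the Hermite series converge to $F$ almost surely along a subsequence, and they eventually satisfy $H_2\le e^{d+1}$. By Fatou's lemma we may therefore assume that $F$ is a polynomial. Then
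$$\Xi:=\mathbb E\log^-|F|$$
is finite. We shall bound $\Xi$ in terms of $\log(\Xi+d)$.

Put $\delta=1/(6C_1)$. For $t\ge0$ define
$$P_t(x)=\Big(\frac{t^{|\beta|/2}}{\sqrt{\beta!}}\,\partial^\beta F(x)\Big)_\beta,\qquad S_t(x)=|P_t(x)|^2=\sum_\beta\frac{t^{|\beta|}}{\beta!}|\partial^\beta F(x)|^2 .$$
Direct differentiation, (H3) and the binomial theorem give
$$S_0=|F|^2,\qquad\|\nabla P_t\|_F^2=\partial_tS_t,\qquad H_\kappa(P_t)=H_{\kappa+t}(F). \tag{3.6}$$

**Step 1.** We bound $S_t$ from below. Let $B=\{|F|\ge\frac12\}$. By Hölder's inequality and (H4),
$$\tfrac34\le\mathbb E\big[|F|^2\mathbf 1_B\big]\le e^d\,\mathbb P(X\in B)^{1/3}.$$
Thus $\mathbb P(X\in B)\ge e^{-4d}$. By (H5), $\operatorname{dist}(X,B)\le C\sqrt d$ with probability at least $1-\delta$.

Taylor's formula and the Cauchy–Schwarz inequality give
$$|F(x+h)|^2\le S_t(x)\,e^{|h|^2/t}.$$
Hence $S_{1/2}(X)\ge e^{-Cd}$ with probability at least $1-\delta$. On the other hand $\mathbb ES_1=H_2(F)\le e^d$, so $S_1(X)\le e^d/\delta$ with probability at least $1-\delta$.

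Since $S_t$ is a polynomial in $t$ with nonnegative coefficients, $\log S_t$ is convex in $\log t$. Extrapolating from $t=1$ and $t=\frac12$, we find that with probability at least $1-2\delta$,
$$\log S_t(X)\ge-Cd\log(1/t),\qquad0<t\le\tfrac12 . \tag{3.7}$$

**Step 2.** We pass from $S_t$ to $S_0$. For $t\le\frac12$, (3.6) shows that Lemma 3.1 applies to $P=e^{-d/2}P_t$. As $|P_t|\ge|F|$, (3.2) yields
$$\mathbb E(\partial_tS_t/S_t)^{1/4}\le C_1(1+\Xi+d/2)\le C_1(\Xi+d).$$
Choose
$$t=\frac12\Big(\frac{\delta}{C_1(\Xi+d)}\Big)^4 .$$
By Markov's inequality, $t\,\partial_tS_t\le S_t/2$ with probability at least $1-\delta$. On this event, the convexity of $S_t$ in $t$ gives
$$|F|^2=S_0\ge S_t-t\,\partial_tS_t\ge S_t/2 .$$
Combining this with (3.7), we obtain
$$\mathbb P\big(\log^-|F|>a\big)\le3\delta,\qquad a:=Cd\log(\Xi+d). \tag{3.8}$$

**Step 3.** By (3.8) and the independence of $X$ and $Y$,
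$$\mathbb E\min\{\log^-|F(X)|,\log^-|F(Y)|\}\le a+3\delta\,\Xi .$$
Applying (3.1) to $e^{-d/2}F$, we get
$$\Xi\le C_1(1+d/2+a)+\Xi/2 .$$
Hence $\Xi\le Cd\log(\Xi+d)$. With $v=\Xi/d$ this reads $v\le C\log d+C\log(1+v)$, which implies $v\le C\log d$. $\blacksquare$

**Remark 3.3.** For polynomials of degree $d$ the conclusion follows from the Carbery–Wright inequality [2]. In our application the degree is the number of steps, which can be arbitrarily large compared with $d$. Dimension-free estimates for bounded analytic functions on a ball were obtained in [17]. The use of rotations to compare a Gaussian polynomial with its gradient is due to Kane [11], and higher derivatives are treated in a similar way in [12]. Those arguments count zeros by the degree. Here the zeros are counted by the unknown $\Xi$ itself.

## 4. Comparison of the Two Growth Rates

### 4.1. A bound that is uniform in the initial vector

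Write $\mu=\mu(\varepsilon)$. For $|x|_Q=1$ put
$$g_n(\tau)=e^{-2n\mu}\,x^{\mathsf T}\mathcal L_\tau^n(Q)\,x .$$
This is a polynomial with nonnegative coefficients, and $g_n(1)=1$ by (2.2).

**Lemma 4.1.** *For all $n\ge0$ and all $x$ with $|x|_Q=1$,*
$$g_n(3)\le15^De^{2n\Delta}.$$

**Proof.** Since $\mathcal L_3(Q)\succeq\mathcal L_1(Q)=e^{2\mu}Q$, the sequence $g_n(3)$ is nondecreasing. Fix $0<z<e^{-2\Delta}$ and let
$$f(\tau)=(1-z)\sum_{k\ge0}z^kg_k(\tau).$$
Then $f(1)=1$ and $f(3)\ge z^ng_n(3)$.

For $0\le\tau\le4$ we have $\rho(\mathcal L_\tau)\le e^{2\mu+2\Delta}$. So the series converges there, and
$$f(\tau)=(1-z)\,x^{\mathsf T}\big[(\mathrm{Id}-ze^{-2\mu}\mathcal L_\tau)^{-1}Q\big]x .$$
The coefficient of $\tau$ in $\mathcal L_\tau$ has rank $D$. By Cramer's rule, $f=f_1/f_2$ with coprime polynomials $f_1,f_2$ of degree at most $D$.

As a power series in $\tau$, the function $f$ has nonnegative coefficients and converges at $\tau=4$. Hence it has no pole in $|\tau|<4$, and $|f|\le1$ on the unit circle. We may therefore write $f_2(\tau)=\prod_j(1-\tau/\tau_j)$ with $|\tau_j|\ge4$.

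It follows that $|f_1|\le(5/4)^D$ on the unit circle. The maximum principle for $\tau^{-D}f_1(\tau)$ outside the unit disc gives $|f_1(3)|\le(15/4)^D$. Since $|f_2(3)|\ge4^{-D}$, we conclude that
$$z^ng_n(3)\le f(3)\le15^D .$$
It remains to let $z\to e^{-2\Delta}$. $\blacksquare$

### 4.2. The main theorem

**Theorem 4.2.** *Consider (1.1) with admissible $\xi_{k,i}$, and assume that $\mu(\varepsilon)>-\infty$. Then*
$$\mu(\varepsilon)-C\log(2D)\big(\mu(2\varepsilon)-\mu(\varepsilon)\big)\le\lambda(\varepsilon)\le\mu(\varepsilon). \tag{4.1}$$
*Moreover, for every $x$ with $|x|_Q>0$ and every $n$,*
$$\mathbb E\,\Big|\log\frac{|\Phi_nx|_Q}{|x|_Q}-n\mu(\varepsilon)\Big|\le C\log(2D)\,(D+n\Delta). \tag{4.2}$$

**Proof.** Realize the coefficients as $\xi_{k,i}=\psi(X_{k,i})$. Let $|x|_Q=1$ and put
$$F=e^{-\ell\mu}Q^{1/2}\Phi_\ell\,x .$$
Let $M_k'$ be built in the same way as $M_k$ from $\kappa X+\sqrt{1-\kappa^2}\,Y$, where $0\le\kappa\le1$. By (H1),
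$$\mathbb E\,M_k^{\mathsf T}SM_k'=\mathcal L_\tau(S),\qquad\tau=H_\kappa(\psi).$$
The independence of the steps and (H1) now give
$$H_\kappa(F)=g_\ell\big(H_\kappa(\psi)\big).$$
Both sides are power series in $\kappa$ with nonnegative coefficients, so the identity extends to $\kappa=2$. Thus $\|F\|_2=1$, and Lemma 4.1 gives
$$H_2(F)\le g_\ell(3)\le15^De^{2\ell\Delta}.$$

Suppose that $\ell\le\lceil D/\Delta\rceil$, with no restriction on $\ell$ if $\Delta=0$. Since $\Delta\le\log2$, we have $H_2(F)\le e^{7D}$. By Theorem 3.2 and homogeneity,
$$\mathbb E\log\frac{|\Phi_\ell x|_Q}{|x|_Q}\ge\ell\mu-CD\log(2D)\qquad\text{for every }x\text{ with }|x|_Q>0. \tag{4.3}$$
In particular $|\Phi_\ell x|_Q>0$ almost surely.

Split $n$ steps into at most $1+n\Delta/D$ blocks of such lengths, and apply (4.3) to each block conditionally on the preceding ones. For
$$U_n=\log\frac{|\Phi_nx|_Q}{|x|_Q}-n\mu$$
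we obtain $\mathbb EU_n\ge-C\log(2D)(D+n\Delta)$. Also $\mathbb Ee^{2U_n}=1$, so $\mathbb E\max(U_n,0)\le\frac12$. These two bounds prove (4.2).

Finally, $|\Phi_nx|_Q\le\|Q\|^{1/2}\|\Phi_n\|\,|x|$. Dividing the lower bound for $\mathbb EU_n$ by $n$ and letting $n\to\infty$ gives the first inequality in (4.1). The second was noted in Section 2.3. $\blacksquare$

### 4.3. Matrix exponentials perturbed by white noise

Let $A$ be any real matrix, and let $\Psi_t$ solve the Itô equation
$$d\Psi_t=A\Psi_t\,dt+\varepsilon\sum_iB_i\Psi_t\,dw_i,\qquad\Psi_0=I,$$
with independent Brownian motions $w_i$. In this subsection $\lambda(\varepsilon)=\lim\frac1t\log\|\Psi_t\|$, and $2\mu(\varepsilon)$ is the largest real part of an eigenvalue of
$$A\otimes I+I\otimes A+\varepsilon^2\sum_iB_i\otimes B_i .$$

**Theorem 4.3.** *With these definitions, (4.1) holds.*

**Proof.** Put $\mathcal L_\tau(S)=A^{\mathsf T}S+SA+\tau\varepsilon^2\sum_iB_i^{\mathsf T}SB_i$. If $\Psi_t'$ is driven by Brownian motions having correlation $\kappa$ with the $w_i$, Itô's formula gives
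$$\mathbb E\,\Psi_t^{\mathsf T}S\Psi_t'=e^{t\mathcal L_\kappa}(S).$$
For $\tau\ge0$ the semigroup $e^{t\mathcal L_\tau}$ preserves the semidefinite cone. As in Section 2.3, its growth rate is $2\mu(\sqrt\tau\,\varepsilon)$, and there is a nonzero $Q\succeq0$ with $\mathcal L_1(Q)=2\mu Q$.

For $|x|_Q=1$ let
$$F=e^{-t\mu}Q^{1/2}\Psi_tx,\qquad g_t(\tau)=e^{-2t\mu}x^{\mathsf T}e^{t\mathcal L_\tau}(Q)x .$$
By (H1), $H_\kappa(F)=g_t(\kappa)$. Thus the entire function $g_t$ has nonnegative Taylor coefficients. Also $g_t(1)=1$, and $g_t(3)$ is nondecreasing in $t$ because $\mathcal L_3(Q)-2\mu Q\succeq0$.

For $z>2\Delta$ and $0\le\tau\le4$ put
$$f(\tau)=z\int_0^\infty e^{-zt}g_t(\tau)\,dt=z\,x^{\mathsf T}\big[(z+2\mu-\mathcal L_\tau)^{-1}Q\big]x .$$
This function has all the properties used in Lemma 4.1, so $e^{-zt}g_t(3)\le f(3)\le15^D$. Hence $H_2(F)\le15^De^{2t\Delta}$. Theorem 3.2 gives the analogue of (4.3) for $t\le D/\Delta$, and summing over consecutive time intervals gives the lower bound. The upper bound is again Jensen's inequality. $\blacksquare$

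### 4.4. Sharpness

The term $\Delta$ is needed already for $m=q=1$ and $T=B_1=1$ with uniform errors. In that case, as $\varepsilon\to0$,
$$\lambda\sim-\varepsilon^2/2,\qquad\mu\sim\varepsilon^2/2,\qquad\Delta\sim3\varepsilon^2/2 .$$
Some assumption on the law is also needed. With $\varepsilon=1$ and $\xi=\pm1$, the same example has $\lambda=-\infty$. We now show that the logarithm is necessary.

**Proposition 4.4.** *For arbitrarily large $m$ there are Gaussian models (1.1) with $\Delta>0$ and*
$$\mu-\lambda\ge c\,\Delta\log m .$$

**Proof.** Take a large integer $d$ and put $n=d^4$. Consider a complex space with basis $e_{j,t}$, $0\le j\le d$, $0\le t\le n$. We regard it as a real space of dimension $m=2(d+1)(n+1)$. With $z=\xi_1+\mathbf i\xi_2$ and $e_{d+1,t}=0$, define
$$Me_{j,t}=e_{j,t+1}+\varepsilon z\,e_{j+1,t+1}\quad(t<n),\qquad Me_{d,n}=e_{0,0},\qquad Me_{j,n}=0\quad(j<d).$$

Each basis vector becomes a multiple of $e_{0,0}$ within $n+1$ steps. Every further $n+1$ steps multiply it by an independent copy of $\varepsilon^dZ$, where $Z$ is the elementary symmetric polynomial of degree $d$ in $z_1,\dots,z_n$. Hence
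$$(n+1)\Delta=d\log2,\qquad(n+1)(\mu-\lambda)=\log\|Z\|_2-\mathbb E\log|Z| .$$
Here $\|Z\|_2^2=2^d\binom nd\ge d^{3d}$.

For all $u\in\mathbb C$ we have $\log|1+u|\le\operatorname{Re}(u-u^2/2)+C|u|^3$. Cauchy's estimate for $\prod_k(1+wz_k)$ on the circle $|w|=1/d$ therefore gives
$$\log|Z|\le d\log d+\frac1d\Big|\sum_kz_k\Big|+\frac1{d^2}\Big|\sum_kz_k^2\Big|+\frac C{d^3}\sum_k|z_k|^3 .$$
Since $\mathbb Ez=\mathbb Ez^2=0$, the expectation of the right-hand side is at most $d\log d+Cd$. Thus
$$(n+1)(\mu-\lambda)\ge\tfrac12d\log d-Cd .$$
As $\log m\le C\log d$, the proposition follows. $\blacksquare$

## 5. The Case of Isotropic Errors

In this section the errors are those of Example 2.1, with admissible entries.

The sum $\sum_{k\ge0}r^{-2k-2}\|T^k\|_F^2$ decreases from $\infty$ to $0$ as $r$ increases from $\rho(T)$ to $\infty$. So there is a unique $r=r(\varepsilon)>\rho(T)$ with
$$\varepsilon^2\sum_{k\ge0}r^{-2k-2}\|T^k\|_F^2=1 . \tag{5.1}$$
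By Parseval's identity this is (1.4).

The matrix $Q=\sum_kr^{-2k-2}(T^k)^{\mathsf T}T^k$ has trace $\varepsilon^{-2}$ and satisfies
$$\mathcal L_1(Q)=T^{\mathsf T}QT+I=r^2Q,\qquad r^{-2}I\preceq Q\preceq\varepsilon^{-2}I .$$
Since $Q$ is positive definite, (2.1) shows that $\mu(\varepsilon)=\log r(\varepsilon)$. Replacing $|\cdot|_Q$ by $|\cdot|$ in (4.2) costs at most $\log(r/\varepsilon)$. Because $D=1$, we arrive at the following theorem.

**Theorem 5.1.** *Let $T$ be any real square matrix, let $\varepsilon>0$, and let the errors be isotropic with admissible entries. Then*
$$r(\varepsilon)\Big(\frac{r(\varepsilon)}{r(2\varepsilon)}\Big)^{C}\le e^{\lambda(\varepsilon)}\le r(\varepsilon). \tag{5.2}$$
*For every unit vector $x$ and every $n\ge1$,*
$$\mathbb E\,\Big|\frac1n\log|\Phi_nx|-\log r(\varepsilon)\Big|\le C\log\frac{r(2\varepsilon)}{r(\varepsilon)}+\frac{C+\log(r(\varepsilon)/\varepsilon)}n .$$

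No genericity is required of the initial vector. We next compare $e^\lambda$ with the pseudospectral radius
$$\rho_\delta(T)=\max\{|z|:\ \|(zI-T)^{-1}\|\ge1/\delta\}.$$

**Corollary 5.2.** *In the setting of Theorem 5.1, let $\|T\|\le1$ and $\eta:=\sqrt m\,\varepsilon\le\frac12$. Then*
$$0\le r(\varepsilon)-e^{\lambda(\varepsilon)}\le\frac C{\log(1/\eta)}$$
*and*
$$\rho_{\eta\varepsilon}(T)-\frac C{\log(1/\eta)}\le e^{\lambda(\varepsilon)}\le\rho_\eta(T).$$

**Proof.** Since $\mathbb E|M_kx|^2\le(1+m\varepsilon^2)|x|^2$, we have $r(m^{-1/2})\le\sqrt2$. Write $r=r(\varepsilon)$. The convexity of $\mu$ in $\log\varepsilon$ gives
$$\Delta\le\frac{\log2}{\log(1/\eta)}\,\log\frac{\sqrt2}r .$$
By (5.2), $r-e^\lambda\le Cr\Delta$. As $r\log(\sqrt2/r)\le1$, the first assertion follows.

By (1.4), the resolvent has spectral norm at least $1/\eta$ somewhere on the circle $|z|=r$. Hence $r\le\rho_\eta(T)$. For $|z|>r$, (5.1) and the Cauchy–Schwarz inequality give
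$$\|(zI-T)^{-1}\|\le\sum_{k\ge0}\frac{\|T^k\|_F}{|z|^{k+1}}\le\frac r{\varepsilon\sqrt{|z|^2-r^2}} .$$
Thus $\rho_{\eta\varepsilon}(T)\le r\sqrt{1+\eta^2}\le r+\eta^2$. The second assertion now follows from the first. $\blacksquare$

**Example 5.1.** Let $T$ be the nilpotent Jordan block of size $m$, and let $\varepsilon=m^{-2}$. The term $k=m-1$ in (5.1) shows that $r\ge\varepsilon^{1/m}$. Hence $e^\lambda\to1$ as $m\to\infty$, although $\rho(T)=0$.

**Remark 5.3.** The quantity $r(\varepsilon)$ is not new. It underlies the mean-square stability radius [5], and its continuous-time version is the smoothed spectral abscissa [26]. The new statement is that it controls the almost sure rate from below. Likewise, the last upper bound in Corollary 5.2 is in the spirit of Higham and Knight [9], and the lower bound is a converse within the present error model.

## 6. The Accuracy of Non-semisimple Principal Eigenvalues

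Let $T$ have an eigenvalue $\rho>0$, with all other eigenvalues smaller in modulus. Let $E_1$ be its generalized eigenspace and $\Pi$ the spectral projection onto $E_1$. Let $\nu$ be the size of its largest Jordan block, called the *cyclic order* in [14]. Put
$$K=\rho^{-\nu}(T-\rho I)^{\nu-1}\Pi .$$
The range of $K$ is the dominant eigenspace of [14].

We consider the iteration
$$x_{k+1}=Tx_k+\varepsilon|x_k|\zeta_k,\qquad|\zeta_k|\le b,\qquad\mathbb E[\zeta_k\mid\mathcal F_k]=0, \tag{6.1}$$
where $\mathcal F_k$ is the history before $\zeta_k$ is drawn, and $x_0$ is a fixed vector with $\Pi x_0\ne0$. The errors may depend on the past and may be discrete. Unless called absolute, constants may now depend on $T$, $x_0$ and $b$.

### 6.1. An error estimate

**Theorem 6.1.** *For the iteration (6.1), all sufficiently small $\varepsilon$, all $n\ge1$ and all $0<p<1$, we have with probability at least $1-p$*
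$$\Big|\frac1n\log\frac{|x_n|}{|x_0|}-\log\rho\Big|\le C\Big(\varepsilon^{2/(2\nu-1)}+\frac1n\log\frac1{\varepsilon p}\Big).$$

**Proof.** Replacing $(T,\varepsilon,x_k)$ by $(T/\rho,\varepsilon/\rho,\rho^{-k}x_k)$ leaves $\varepsilon K$ unchanged. So we may assume that $\rho=1$.

Choose norms on $E_1$ and $\ker\Pi$, and numbers $0<a'<a<1$, such that $T$ multiplies lengths by at least $a$ on $E_1$ and by at most $a'$ on $\ker\Pi$. Let $\omega_k$ be the ratio of the lengths of $(I-\Pi)x_k$ and $\Pi x_k$ in these norms. Then
$$\omega_{k+1}\le\frac{a'\omega_k+C\varepsilon(1+\omega_k)}{a-C\varepsilon(1+\omega_k)}$$
as long as the denominator is positive. For small $\varepsilon$, induction gives $\Pi x_k\ne0$ and
$$\omega_k\le\sigma^k\omega_0+C\varepsilon \tag{6.2}$$
with a fixed $\sigma<1$.

Let $N=(T-I)|_{E_1}$. Choose Jordan chains $e_{i,j}$, $0\le j<\nu_i$, with $Ne_{i,j}=e_{i,j-1}$ and $Ne_{i,0}=0$. Put
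$$\theta=\varepsilon^{2/(2\nu-1)},\qquad\Lambda e_{i,j}=\theta^{-j}e_{i,j},\qquad y_k=\Lambda\Pi x_k .$$
Then $\Lambda N\Lambda^{-1}=\theta N$. Also $\theta^{\nu-1}\Lambda\Pi=R+O(\theta)$, where $R$ is $\Pi$ followed by the coordinate projection onto the vectors $e_{i,\nu-1}$ of the longest chains. Since $\varepsilon=\theta^{\nu-1/2}$,
$$y_{k+1}=y_k+\theta Ny_k+\sqrt\theta\,|x_k|\,(R+O(\theta))\,\zeta_k, \tag{6.3}$$
where the matrix $R+O(\theta)$ is deterministic. By (6.2),
$$c|x_k|\le|y_k|\le C\theta^{1-\nu}|x_k| . \tag{6.4}$$

By Taylor's formula, $\log|y_{k+1}|-\log|y_k|$ is a martingale difference bounded by $C\sqrt\theta$, plus a term bounded by $C\theta$. Azuma's inequality gives, with probability at least $1-p$,
$$\big|\log|y_n|-\log|y_0|\big|\le Cn\theta+C\sqrt{n\theta\log(2/p)}\le Cn\theta+C\log(2/p).$$
The theorem now follows from (6.4). $\blacksquare$

**Remark 6.2.** Let $A$ be Perron-like with principal eigenvalue $s$, and let $T=T_\ell(A)$, where $T_\ell$ is the Taylor polynomial of the exponential used in [14]. For large $\ell$, the eigenvalue $T_\ell(s)$ is positive and dominant and has the same cyclic order as $s$.

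Suppose that $A$ is stored exactly and that $Tx_k$ is evaluated at each step by Horner's rule with stochastic rounding. Suppose also that normalization is by powers of the base and that no underflow or overflow occurs. Every operation is then linear in the computed data, and every rounding is conditionally unbiased [3]. Hence (6.1) holds with $\varepsilon$ equal to the unit roundoff $u$.

Theorem 6.1 then gives $T_\ell(s)$, and hence $s$, with error $O(u^{2/(2\nu-1)})$. Rounding the matrix $T$ once and storing it may instead cause an error of order $u^{1/\nu}$. The gain concerns attainable accuracy: the bound requires about $u^{-2/(2\nu-1)}\log(1/u)$ steps. Methods that use knowledge of the Jordan structure can be more accurate [27].

### 6.2. The exact order of the error

We need two facts about independent, identically distributed invertible matrices $G$ with $\mathbb E\log^+\|G^{\pm1}\|<\infty$. Let $\Gamma$ be the group generated by the support of their law.

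- **(F1)** If the determinants equal $1$ and no probability measure on projective space is $\Gamma$-invariant, then the top Lyapunov exponent is positive [6, 13].
- **(F2)** The top exponent is the larger of the top exponents on a $\Gamma$-invariant subspace and on the quotient by it. If all nonzero $\Gamma$-invariant subspaces have the same top exponent, then each nonzero vector grows almost surely at that rate [8].

**Theorem 6.3.** *In (6.1), assume that $\nu\ge2$ and $\mathbb E[\zeta_k\zeta_k^{\mathsf T}\mid\mathcal F_k]=I$. There is $\gamma(T)>0$ such that, almost surely, every limit point of $\frac1n\log|x_n|$ equals*
$$\log\rho+\big(\gamma(T)+o(1)\big)\,\varepsilon^{2/(2\nu-1)} .$$
*Here $o(1)$ is bounded by a deterministic quantity tending to $0$ with $\varepsilon$.*

*If $K$ has rank one, then $\gamma(T)=\gamma_\nu\|K\|^{2/(2\nu-1)}$, where $\gamma_\nu$ depends only on $\nu$ and*
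$$\gamma_\nu=1-\frac{\log\nu}{4\nu}+O\Big(\frac1\nu\Big)\qquad(\nu\to\infty). \tag{6.5}$$

**Proof.** We keep the normalization and notations of the preceding proof. Let $P_0$ be the coordinate projection of $E_1$ onto $\ker N$. Consider on $E_1$ the linear equation
$$dy=Ny\,dt+R\,(dW)\,P_0y, \tag{6.6}$$
where $W$ is an $m\times m$ matrix of independent Brownian motions. Denote its solution operator by $\Psi_t$, its generator by $\mathcal G$ and its top exponent by $\gamma$.

**Step 1.** We show that $\gamma>0$ and that every nonzero solution grows at the rate $\gamma$.

Since $\nu\ge2$, we have $P_0R=0$. Hence $(RUP_0)^2=0$ for every matrix $U$, the Itô and Stratonovich forms of (6.6) coincide, and all its coefficient matrices are nilpotent.

By the support theorem [21], the support of $\Psi_1$ contains the time-one maps of $\dot y=(N+RU(t)P_0)y$ for piecewise constant $U(t)$. Take $U(t)=U/h$ on $[0,h]$ and $U(t)=0$ afterwards, and let $h\to0$. We find that $\Gamma$ contains $e^N$ and all the maps $I+RUP_0$.

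Let $E_*$ be the span of the longest chains. It is invariant, and $\Psi_t$ has determinant $1$ on it. Under iteration of a unipotent map every line converges to a fixed line. A $\Gamma$-invariant measure on the projective space of $E_*$ would therefore be carried by lines in $\ker N\cap\ker P_0=\{0\}$, which is impossible. By (F1), the top exponent on $E_*$ is positive.

On $E_1/E_*$ the flow is deterministic and unipotent. By (F2), the top exponent on $E_*$ is therefore $\gamma$.

A nonzero invariant subspace is $N$-invariant, so it contains a vector $0\ne y\in\ker N$. Since $P_0y=y$, it contains the range of $R$, and hence $E_*$. The second part of (F2) completes this step.

**Step 2.** We pass from (6.3) to (6.6). By (6.2), for all large $k$,
$$|x_k|=|P_0y_k|+O(\theta|y_k|).$$
Let $\phi$ be either $\phi_0(y)=\log|y|$ or a smooth function on $E_1\setminus\{0\}$ that is positively homogeneous of degree $0$. Then $\mathcal G\phi$ is homogeneous of degree $0$. Taylor's formula in (6.3) gives, for large $k$,
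$$\mathbb E[\phi(y_{k+1})-\phi(y_k)\mid\mathcal F_k]=\theta\,\mathcal G\phi(y_k)+O_\phi(\theta^{3/2}).$$

Fix a $C^2$-dense sequence $\phi_1,\phi_2,\dots$ of smooth functions on the unit sphere of $E_1$. We apply the strong law for bounded martingale differences and take limit points of the empirical measures of $y_k/|y_k|$. In view of (6.4), almost surely every limit point of $\frac1n\log|x_n|$ has the form
$$\theta\Big(\int\mathcal G\phi_0\,d\pi+O(\sqrt\theta)\Big),$$
where $\pi$ is a probability measure on the sphere satisfying
$$\Big|\int\mathcal G\phi_j\,d\pi\Big|\le C_j\sqrt\theta,\qquad j\ge1. \tag{6.7}$$

Let $\pi_0$ be any weak limit, as $\theta\to0$, of measures satisfying (6.7). Then $\int\mathcal G\phi\,d\pi_0=0$ for all smooth $\phi$ on the sphere. The transition semigroup of the direction process preserves smoothness, so $\pi_0$ is stationary. Consequently
$$\int\mathcal G\phi_0\,d\pi_0=\frac1n\int\mathbb E\log|\Psi_ny|\,d\pi_0(y)\qquad\text{for all }n .$$
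The process $\log|\Psi_ty|$ has bounded drift and diffusion coefficients, so the variables $\frac1n\log|\Psi_ny|$ are uniformly integrable. By Step 1 the right-hand side tends to $\gamma$.

By compactness, $\int\mathcal G\phi_0\,d\pi\to\gamma$ as $\theta\to0$, uniformly over the measures satisfying (6.7). This proves the first assertion.

**Step 3.** Suppose that $K$ has rank one. Then there is just one longest chain $e_0,\dots,e_{\nu-1}$, and we take $|e_0|=1$. We have $R=e_{\nu-1}v^{\mathsf T}$ and $K=e_0v^{\mathsf T}$ with $|v|=\|K\|$. On $E_*$, equation (6.6) reads
$$dy^{(j)}=y^{(j+1)}dt\quad(j<\nu-1),\qquad dy^{(\nu-1)}=\|K\|\,y^{(0)}dw .$$
Brownian scaling gives $\gamma=\gamma_\nu\|K\|^{2/(2\nu-1)}$.

To estimate $\gamma_\nu$, let $T$ be the Jordan block of size $\nu$ with eigenvalue $1$, so that $\|K\|=1$. Isotropic uniform errors satisfy the hypotheses of both this theorem and Theorem 5.1. Applying Step 2 to each coordinate vector gives $\lambda(\varepsilon)\sim\gamma_\nu\theta$.

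Since $\|T^k\|_F\sim k^{\nu-1}/(\nu-1)!$, equation (5.1) yields
$$\varepsilon^2\binom{2\nu-2}{\nu-1}\big(2\mu(\varepsilon)\big)^{1-2\nu}\to1\qquad(\varepsilon\to0).$$
In other words,
$$\mu(\varepsilon)\sim\mu_\nu\theta,\qquad\mu_\nu=\frac12\binom{2\nu-2}{\nu-1}^{1/(2\nu-1)} .$$
Now take logarithms in (5.2), divide by $\theta$ and let $\varepsilon\to0$. With the absolute constant $C$ of (5.2), we obtain
$$\mu_\nu\Big(1-C\big(2^{2/(2\nu-1)}-1\big)\Big)\le\gamma_\nu\le\mu_\nu .$$
Stirling's formula gives $\mu_\nu=1-\frac{\log\nu}{4\nu}+O(1/\nu)$, and (6.5) follows. $\blacksquare$

**Remark 6.4.** Fractional powers of this kind go back to Derrida and Gardner [4] and to the work of Pinsky and Wihstutz [19] on nilpotent Itô systems. The rescaling of Jordan chains comes from that literature. A rigorous discrete-time treatment of $2\times2$ transfer matrices is given in [20]. Theorems 6.1 and 6.3 allow an arbitrary Jordan structure and dependent errors, and (6.5) rests on the dimension-free constant in Theorem 5.1.

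### 6.3. An example

**Example 6.1.** Example 5.3 of [14] uses the matrix
$$A=\begin{pmatrix}2&1&0&0&2\\0&2&1&0&0\\0&0&2&0&1\\0&0&0&1&0\\0&0&0&3&1\end{pmatrix},$$
for which $s=2$ and $\nu=3$. One checks that
$$(A-2I)^2\Pi=(1,0,0,0,0)^{\mathsf T}(0,0,1,3,1).$$
For $T=e^A$ this gives $\|K\|=\sqrt{11}\,e^{-2}$. By Theorem 6.3, the iteration with isotropic uniform errors returns almost surely
$$\lambda(\varepsilon)=2+\big(\gamma_3+o(1)\big)\big(\sqrt{11}\,e^{-2}\varepsilon\big)^{2/5}.$$
A fixed perturbation of the same size can produce an error of order $\varepsilon^{1/3}$.
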